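# Estimation of the ruin probability in a Lévy risk model without a spectral cut-off

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what happens to the Fourier inversion estimator of Zhang and Yang (2014) for the ruin probability under low-frequency observation when all of its regularization is removed. The increments of the surplus are assumed to have a finite fourth moment, and a characteristic function that is bounded away from zero or decays at an exact polynomial or exponential order. We show that the unregularized estimator is consistent, and we find the exact order in probability of its integrated squared error. With a Brownian component, the error is asymptotic to an explicit multiple of $(\log n)^{-3/2}$, whereas a cut-off at the noise level gives at best the order $(\log n)^{-1/2}$. In all these cases no cut-off, even one chosen with knowledge of the true ruin probability, reduces the error to first order.

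*Keywords:* Lévy risk model, Ruin probability, Spectral cut-off, Distinguished logarithm, Oracle property.

## 1. Introduction

The ruin probability of an insurer depends on a model that is rarely known, and its estimation has been studied since Frees (1986) and Hipp (1989). For Lévy risk models observed at high frequency, Zhang and Yang (2013) used Fourier inversion with a data-driven cut-off.

Low-frequency data lead to an ill-posed problem. The characteristic function $\phi$ of an increment is hidden by sampling noise once $|\phi|<n^{-1/2}$, and Fourier methods normally discard those frequencies. See Neumann and Reiß (2009) for convergence rates, and Kappus (2014) and Duval and Kappus (2019) for adaptive smoothing. Root-$n$ results are available when $\phi$ does not decay or decays slowly (Buchmann and Grübel, 2003; Nickl and Reiß, 2012). For compound Poisson input, den Boer and Mandjes (2017) estimated the workload distribution of a queue at the pointwise rate $n^{-1/2}\log n$ by truncated Laplace inversion. The work closest to ours is Zhang and Yang (2014). Their estimator of the ruin probability allows infinite activity and a Brownian component. It has three tuning sequences, whose admissible values depend on the unknown decay of $\phi$.

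We use their model. The surplus is $u+X_t$, where $X$ is a Lévy process with $\mathbb Ee^{isX_t}=e^{t\Psi(s)}$ and
$$\Psi(s)=ics-\frac{\sigma^2}2s^2+\int_0^\infty(e^{-isx}-1)\,\nu(dx).$$
Put $\mu_k=\int_0^\infty x^k\nu(dx)$. Throughout, the triplet is fixed and unknown, and
$$\nu\ne0,\qquad \mu_1<c,\qquad \mu_4<\infty. \tag{1.1}$$
We observe $Z_j=X_{j\Delta}-X_{(j-1)\Delta}$, $j=1,\dots,n$, with $\Delta>0$ fixed. The target is $\psi(u)=\mathbb P(\inf_{t\geq0}(u+X_t)<0)$.

Our question comes from a detail of their simulation study. With a Brownian component and $n=1000$, their cut-off is about $118$, although $|\phi(s)|<n^{-1/2}$ for $s>2.7$. Almost all retained frequencies are noise, and yet the estimates are good. *Is the cut-off needed at all?*

For the three classes of characteristic functions that they consider (see Section 3), it is not. Theorem 1 gives the following orders for the integrated squared error. The middle column shows how small their bound on the expected error could at best be made by tuning. The last column holds in probability.

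| Decay of $\phi$ | Zhang and Yang (2014) | No regularization, exact order |
|---|---|---|
| none | $n^{-1/4}$ | $n^{-1}$ |
| polynomial, order $\beta$ | $n^{-\min(1/4,\,1/(2\beta+2))}$ | $n^{-\min(1,\,1/(2\beta))}$ |
| exponential, order $\beta$, $\sigma=0$ | $(\log n)^{-1/\beta}$ | $(\log n)^{-1/\beta}$ |
| $\sigma>0$ | $(\log n)^{-1/2}$ | $(\log n)^{-3/2}$ |

Theorem 2 shows that the error without a cut-off, divided by the smallest error over all cut-offs, tends to one in probability. Thus there is nothing to gain, to first order, from selecting a cut-off.

The proofs follow the argument of the empirical characteristic function through the noise. Two classical facts suggest its behavior. By Weyl (1938), a sum of exponentials with equal amplitudes and rationally independent frequencies rotates at the average of these frequencies. Rice (1948) found the mean rotation speed of a signal in Gaussian noise; see also Buckley and Feldheim (2018). We need an estimate that joins these two regimes uniformly in the frequency and the sample size, and we prove it in Proposition 1.

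Section 2 defines the estimator, Section 3 derives its convergence rates, and Section 4 compares it with the best cut-off.

## 2. The estimator

Constants $C$, and those implied by $\lesssim$ and $\asymp$, may depend on the triplet and on $\Delta$. We take $n$ large and put $L=\log n$. "With high probability" means with probability tending to one.

Let $\mathcal Fv(s)=\int e^{-isu}v(u)\,du$. Fourier transforms are specified for $s>0$ and extended by $g(-s)=\overline{g(s)}$. Define
$$\|g\|_*^2=\frac1\pi\int_0^\infty|g|^2=\int_{\mathbb R}(\mathcal F^{-1}g)^2,\qquad \langle g_1,g_2\rangle_+=\int_0^\infty\mathcal F^{-1}g_1\cdot\mathcal F^{-1}g_2,$$
and $\|g\|_+^2=\langle g,g\rangle_+$. We use three standard facts.

* **(F1)** $\|g\|_+\le\|g\|_*$. If $g$ is real or purely imaginary, then $\mathcal F^{-1}g$ is even or odd, so $\|g\|_+^2=\frac12\|g\|_*^2$.
* **(F2)** If $g\neq0$ vanishes on an interval, then $\|g\|_+>0$. This is the uniqueness theorem for the Hardy space $H^2$.
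* **(F3)** As $M\to\infty$, $\langle g_1,g_2\mathbf 1_{(M,\infty)}\rangle_+\to0$ uniformly over $\|g_2\|_*\le1$ and $g_1$ in a compact set. Indeed, the functions $\mathcal F(\mathbf 1_{(0,\infty)}\mathcal F^{-1}g_1)$ form a compact set, and so have uniformly small tails.

### 2.1. Fourier transform of $\psi$

Let $Z$ be a generic increment, $a=\mathbb EZ=\Delta(c-\mu_1)>0$, $\Lambda=\Delta\Psi$ and $\phi=e^\Lambda$. The phase $\theta=\operatorname{Im}\Lambda$ satisfies
$$\theta(s)=as+\int_0^sb(t)\,dt,\qquad b(t)=\Delta\int_0^\infty x(1-\cos tx)\,\nu(dx).$$
Hence $0\le b(t)\lesssim\min(1,t)$, $|\Lambda(s)|\ge as$, and $\theta(s)/s\to\Delta c$.

Set $\psi(u)=0$ for $u<0$. Formulas (2.3) and (2.10) of Zhang and Yang (2014), with our sign convention, state that
$$h(s):=\mathcal F\psi(s)=\frac1{is}-\frac a{\Lambda(s)}.$$

**Lemma 1.** *For $M\ge0$ we have $\|h\mathbf 1_{(M,\infty)}\|_+^2\gtrsim(1+M)^{-1}$.*

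**Proof.** As $s\to\infty$, $is\,h(s)$ tends to $\mu_1/c$ if $\sigma=0$ and to $1$ if $\sigma>0$. So (F1) gives the claim for large $M$. The left side is continuous in $M$. It is positive at $M=0$, and for $M>0$ by (F2). $\square$

### 2.2. Removing the regularization

Let $\bar Z$ be the sample mean and $\hat\phi(s)=n^{-1}\sum_je^{isZ_j}$. If $\hat\phi$ has no real zero, let $\hat\Lambda$ be its distinguished logarithm, that is, the continuous logarithm with $\hat\Lambda(0)=0$. Put $\hat\theta=\operatorname{Im}\hat\Lambda$ and
$$\hat h(s)=\frac1{is}-\frac{\bar Z}{\hat\Lambda(s)},\qquad \hat\psi_M(u)=\frac1{2\pi}\int_{-M}^Me^{isu}\hat h(s)\,ds,\qquad 0\le M\le\infty.$$
For $M=\infty$ the integral is an $L^2$ limit. If $\hat\phi$ has a real zero or $\hat h\notin L^2$, set $\hat\psi_M=0$. We shall see that this event has probability tending to zero. The error is
$$\ell_n(M)=\int_0^\infty(\hat\psi_M(u)-\psi(u))^2\,du=\|\hat h\mathbf 1_{(0,M]}-h\|_+^2 .$$

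Zhang and Yang (2014) take $M$ finite, delete a neighborhood of $s=0$, truncate the denominator from below, and modify $\hat\phi$ where $|\hat\phi|<n^{-1/2}$. The estimator $\hat\psi_\infty$ uses none of these devices.

## 3. Conditions and convergence rates

From now on we assume (1.1), and that $\phi$ lies in one of the classes of Zhang and Yang (2014). They can be written as follows, with $\beta>0$.

* Class I: $|\phi|\ge d_0>0$.
* Class II: $|\phi(s)|\asymp(1+|s|)^{-\beta}$.
* Class III: $-\log|\phi(s)|\asymp s^\beta$ as $s\to\infty$.

**Example 1.** Let $\sigma=0$. Compound Poisson claims give Class I. A Gamma claim process gives Class II, with $\beta$ the shape parameter of an increment. An inverse Gaussian claim process gives Class III with $\beta=1/2$. Every model with $\sigma>0$ lies in Class III with $\beta=2$.

If $\sigma=0$, then $\log|\phi(s)|=o(s)$ by dominated convergence, so $\beta<1$ in Class III. We call Class I, together with Class II for $\beta\le1/2$, the *parametric case*.

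We use a frequency $s_n$ of the order of the noise threshold, and a frequency $t_n$ below that threshold:

| | Class I | Class II | Class III, $\sigma=0$ | $\sigma>0$ |
|---|---|---|---|---|
| $s_n$ | $\infty$ | $n^{1/(2\beta)}$ | $L^{1/\beta}$ | $\sqrt{L/(\Delta\sigma^2)}$ |
| $t_n$ | $n^2$ | $c_0s_nL^{-1/\beta}$ | $c_0s_n$ | $s_n/2$ |

For a small enough constant $c_0>0$,
$$\sqrt n\,|\phi|\ge L\ \text{ on }[0,t_n],\qquad\text{and in Class III}\quad|\phi|\ge n^{-1/4}\ \text{ on }[0,t_n]. \tag{3.1}$$
The Lipschitz constant of $\hat\phi-\phi$ is bounded with high probability. Hoeffding's inequality on a grid of mesh $1/n$ therefore gives, for each fixed $K$,
$$\sup_{0\le s\le n^K}|\hat\phi(s)-\phi(s)|=O_P\big(\sqrt{L/n}\big). \tag{3.2}$$

### 3.1. The empirical phase

We shall compare $\hat\theta$ with
$$\theta_n(s)=as+\int_0^s\big(1-e^{-n|\phi(t)|^2}\big)b(t)\,dt .$$
The weight in this integral is the one in Rice's formula. Since $X$ has no upward jumps, $b\ge0$, and hence
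$$as\le\theta_n(s)\le\theta(s). \tag{3.3}$$

**Lemma 2.** *With high probability, $\hat\phi$ has no real zero.*

**Proof.** Let $\mathcal A$ be the set of atoms of $Z$, and fix all observations except $Z_j$. The real analytic function $|\sum_{k\ne j}e^{isZ_k}|^2$ equals $(n-1)^2>1$ at $0$, so it equals $1$ only at countably many points $s\neq0$. Thus only countably many values of $Z_j$ produce a real zero of $\hat\phi$. Almost surely, there is therefore no zero when some $Z_j\notin\mathcal A$.

This proves the lemma unless $Z$ is purely atomic. In that case $\phi$ does not tend to zero, so it lies in Class I. Moreover, $\sup_s|\hat\phi-\phi|\to0$ almost surely by Scheffé's lemma. $\square$

The next lemma controls the winding near the origin. Its first part uses Backlund's argument (Titchmarsh, 1986, Section 9.4).

**Lemma 3.** *Let $S(s)=\sum_{j=1}^ne^{isy_j}$, with $n\ge3$ and real $|y_j|\le R$, have no real zero. Let $\vartheta$ be its continuous argument. Then, with absolute constants, for $p<q$ and $0<r\le1$,*
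$$|\vartheta(q)-\vartheta(p)|\lesssim1+\log\frac n{|S(p)|}+R(q-p), \tag{3.4}$$
$$\sup_{0\le s\le T}\Big|\int_0^s\vartheta'\,\mathbf 1_{\{|S|\le r\}}\Big|\lesssim\int_0^T\Big(\frac{|S'|}r\log\frac nr+R\Big)\mathbf 1_{\{|S|\le2r\}}. \tag{3.5}$$

**Proof.** The entire function $f(z)=\sum_j\cos(zy_j-\vartheta(p))$ satisfies $f(p)=|S(p)|$, and $|f(z)|\le ne^{2R(q-p)}$ for $|z-p|\le2(q-p)$. By Jensen's formula, its number of zeros in $[p,q]$ is at most a constant times the right side of (3.4). On the real line $f=|S|\cos(\vartheta-\vartheta(p))$, so (3.4) follows.

Let $Q=\int_0^T|S'|\mathbf 1_{\{|S|\le2r\}}$, and let $N(x)$ count the solutions of $|S|=x$ in $[0,T]$. The area formula gives $\int_r^{2r}N\le Q$, so $N(x)\le Q/r$ for some $x\in(r,2r)$. Since $S(0)=n>x$, the set $[0,s]\cap\{|S|<x\}$ consists of at most $N(x)$ intervals, each starting where $|S|=x$. Apply (3.4) to each of them. Finally remove the set $\{r<|S|<x\}$, on which $|\vartheta'|\le|S'|/r$. $\square$

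For the next two lemmas, put
$$\phi_0(s)=e^{-ias}\phi(s),\quad A=\sqrt n\,\phi_0,\quad W(s)=\sqrt n\,e^{-ias}\hat\phi(s),\quad \xi=W-A,\quad V=(\xi,\xi'),$$
and $I=\mathbf 1_{\{|W|>n^{-1/2}\}}$. We have
$$A'(s)=(\kappa(s)-\Delta\sigma^2s)A(s),\qquad\kappa(s)=i\Delta\int_0^\infty x(1-e^{-isx})\,\nu(dx). \tag{3.6}$$
Here $\kappa$ and $\kappa'$ are bounded, and $\operatorname{Im}\kappa=b$. Let $\omega(x)=\sup_{s\ge x}(|\phi_0|+|\phi_0'|+|\phi_0''|)(s)$. In Classes II and III, (3.6) gives $\omega(x)\lesssim(1+x)^{-\alpha}$ for some $\alpha\in(0,1)$. If $\sigma>0$, then $\omega(x)\lesssim e^{-\Delta\sigma^2x^2/4}$.

**Lemma 4.** *In Classes II and III, uniformly in $s\geq0$, we have $\mathbb E|V(s)|^4\lesssim1$ and*
$$\mathbb P(|W(s)|\le x)\lesssim x^2\qquad(x\ge n^{-1/2}), \tag{3.7}$$
$$\mathbb E\Big(\frac{1+|V(s)|}{|W(s)|}\,I(s)\Big)^{6/5}\lesssim1. \tag{3.8}$$

**Proof.** The moment bound follows from $\mathbb EZ^4<\infty$. Since $\phi(s)$ and $\phi(2s)$ tend to zero, the covariance matrix of $e^{isZ}\in\mathbb R^2$ tends to half the identity. By symmetrization and $1-\cos x\ge2x^2/\pi^2$ for $|x|\le\pi$, the characteristic function of $e^{isZ}$ has modulus at most $e^{-|v|^2/C}$ for $|v|\le1$ and all $s$ above some $s_0$. Esseen's inequality (A.1), with radius $x\sqrt n$, gives (3.7) for these $s$.

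For $s\le s_0$ we have $|A|\gtrsim\sqrt n$. Chebyshev's inequality gives $\mathbb P(|W|\le1)\lesssim1/n$, which again implies (3.7). Finally, (3.7) bounds $\mathbb E(|W|^{-12/7}I)$, and Hölder's inequality gives (3.8). $\square$

Let $\Omega_n$ be the event that $\hat\phi$ has no real zero and $\max_j|Z_j-a|\le\sqrt n$. It has high probability.

**Lemma 5.** *Consider Class II or III, and let $n^{-1/2}\le\varepsilon\le1/2$. There is a random function $g$ with $|g|\lesssim\varepsilon^{-2}$ and $\mathbb E|g(s)|\lesssim1$ such that, for $T\ge1$ and $s,t\geq0$,*
$$\mathbb E\Big[\mathbf 1_{\Omega_n}\sup_{0\le s\le T}\Big|\hat\theta(s)-\theta_n(s)-\int_0^sg\Big|\Big]\lesssim1+T(\varepsilon^{1/3}+n^{-1/5}), \tag{3.9}$$
$$|\mathbb E\,g(s)g(t)|\lesssim\varepsilon^{-10}\big(n^{-1/2}+\omega(s)+\omega(t)+\omega(|s-t|)\big), \tag{3.10}$$
$$\mathbb E\,g(s)^2\lesssim\log(1/\varepsilon)+\varepsilon^{-10}\big(n^{-1/2}+\omega(s)\big). \tag{3.11}$$

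**Proof.** For $v=(x,y)\in\mathbb C^2$ put
$$f_s(v)=\operatorname{Im}\frac{\kappa(s)A(s)+y}{A(s)+x}=b(s)+\operatorname{Im}\frac{y-\kappa(s)x}{A(s)+x}.$$
Let $\Gamma=(\Gamma_1,\Gamma_2)$ have independent centered circular complex Gaussian coordinates, with variances $1$ and $\operatorname{Var}Z$. The mean of $A/(A+x)$ over a circle $|x|=r$ is $\mathbf 1_{\{r<|A|\}}$ for $r\neq|A|$. Hence
$$\mathbb Ef_s(\Gamma)=b(s)\big(1-e^{-|A(s)|^2}\big)=\theta_n'(s)-a.$$

Take a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Define
$$f_s^\varepsilon(v)=f_s(v)\big(1-\chi(|A(s)+x|/\varepsilon)\big)\chi(\varepsilon|v|),\qquad g(s)=f_s^\varepsilon(V(s))-\mathbb Ef_s^\varepsilon(\Gamma).$$
Then $|f_s^\varepsilon|\lesssim\varepsilon^{-2}$, and its derivatives up to order three are $O(\varepsilon^{-5})$. The bounds of Lemma 4 also hold for $(\Gamma,A+\Gamma_1)$ in place of $(V,W)$, without the indicator. In particular $\mathbb E|g(s)|\lesssim1$.

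Since $\hat\theta'-a=\operatorname{Im}(W'/W)$, formula (3.6) gives
$$\hat\theta'-\theta_n'-g=(\hat\theta'-a)(1-I)-\Delta\sigma^2s\operatorname{Im}(A/W)\,I+\big(f_s(V)I-f_s^\varepsilon(V)\big)+\mathbb E(f_s^\varepsilon-f_s)(\Gamma).$$
We bound the integrals of these four terms.

For the first, apply (3.5) with $S=\sqrt nW$, $r=1$ and $R=\sqrt n$. By (3.6), $|A'|\lesssim1+\sqrt L|A|$; when $\sigma>0$ we use that $s|A(s)|\lesssim1$ for $s\ge2s_n$. So $|W'|\lesssim\sqrt L(1+|V|)$ on $\{|S|\le2\}$, an event of probability $O(1/n)$. By Hölder's inequality, the contribution to (3.9) is
$$\lesssim T(L^{3/2}n^{-1/4}+n^{-1/2})\lesssim Tn^{-1/5}.$$

The second term occurs only if $\sigma>0$. We have
$$\mathbb E\big(|\operatorname{Im}(A/W)|\,I\big)\lesssim\min(|A|,|A|^{-1/3}).$$
For $|A|\le1$ this follows from (3.8). For $|A|>1$, write $\operatorname{Im}(A/W)=-\operatorname{Im}(\xi/W)$. Use $|W|\ge|A|/2$ when $|\xi|\le|A|/2$, and use (3.8) on the complementary event, which has probability at most $4|A|^{-2}$. For $s$ above a fixed constant, $(\log|A|)'\le-\Delta\sigma^2s/2$. The substitution $y=\log|A(s)|$ now shows that this term contributes $O(1)$.

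The third term vanishes unless $|W|\le2\varepsilon$ or $|V|\ge1/\varepsilon$, an event of probability $O(\varepsilon^2)$. By (3.8), its expected modulus is $O(\varepsilon^{1/3})$. The same argument bounds the fourth term. This proves (3.9).

It remains to estimate the second moments. For $j,k\in\{0,1\}$,
$$\mathbb E\,\xi^{(j)}(s)\overline{\xi^{(k)}(t)}=(-1)^k\phi_0^{(j+k)}(s-t)+O(\omega(s)),\qquad \mathbb E\,\xi^{(j)}(s)\xi^{(k)}(t)=O(\omega(s)).$$
Also $\phi_0'(0)=0$. Thus the real covariance matrix of $(V(s),V(t))$ differs from that of two independent copies of $\Gamma$ by $O(\omega(s)+\omega(t)+\omega(|s-t|))$. The normal approximation (A.2) gives (3.10). Applied to $V(s)$ alone, it gives (3.11), because
$$\mathbb Ef_s^\varepsilon(\Gamma)^2\lesssim1+\int_{|A+x|\ge\varepsilon}\frac{(1+|x|^2)e^{-|x|^2}}{|A+x|^2}\,d^2x\lesssim\log(1/\varepsilon).\qquad\square$$

**Proposition 1.**

1. *In Class I, $\sup_{s\ge n}|\hat\theta(s)-\theta(s)|/s=o_P(1)$.*
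2. *In Classes II and III, there is $\delta>0$ such that*
$$\sup_{s\ge1}s^{\delta-1}\big|\hat\theta(s)-\theta_n(s)-(\bar Z-a)s\big|=O_P(1).$$
3. *If $\sigma>0$, then $\hat\theta(s)=as+J(s)+O_P(\sqrt L)$ uniformly on $[0,L^2]$, where $\mathbb EJ(s)^2\lesssim1+s\log^2L$.*

**Proof.** (1) Let $F_n$ and $F$ be the empirical and true distribution functions of $Z$. For every $T>0$, integration by parts gives
$$\int_{\mathbb R}|\hat\phi-\phi|^2(t)\,e^{-t^2/(2T^2)}dt=\sqrt{2\pi}\,T\iint e^{-T^2(x-y)^2/2}\,d(F_n-F)(x)\,d(F_n-F)(y)\lesssim T\|F_n-F\|_\infty .$$
Call an interval $[k,k+1]$, $k=0,1,\dots$, *bad* if $|\hat\phi-\phi|>d_0/2$ somewhere in it. With high probability $\hat\phi-\phi$ has a bounded Lipschitz constant. Then, for all $s\geq1$, at most $Cs\|F_n-F\|_\infty$ bad intervals meet $[0,s]$.

Along a run of intervals that are not bad, $|\hat\phi/\phi-1|\le1/2$, so $\hat\theta-\theta$ changes by at most $\pi/3$. A maximal run of bad intervals starts where $|\hat\phi|\ge d_0/2$. By (3.4), the change within its first $k$ intervals is $O((1+R)k)$, where $R=\max_j|Z_j|=O_P(n^{1/4})$. Thus
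$$|\hat\theta(s)-\theta(s)|\lesssim1+(1+R)s\|F_n-F\|_\infty .$$
Since $\|F_n-F\|_\infty=O_P(n^{-1/2})$, part (1) follows.

(2) By summation over $T=2^k$, it suffices to find $\delta>0$ such that, for all $T\ge1$,
$$\mathbb E\Big[\mathbf 1_{\Omega_n}\sup_{0\le s\le T}|\hat\theta(s)-\theta_n(s)-(\bar Z-a)s|\Big]\lesssim T^{1-2\delta}. \tag{3.12}$$
Put $K=270/\alpha$ and $\gamma=1/(2K)$.

First let $T\le n^K$, so that $n^{-1/2}\le T^{-\gamma}$. Apply Lemma 5 with $\varepsilon=\frac12T^{-\gamma/16}$. By (3.10), $\mathbb E(\int_0^sg)^2\lesssim\varepsilon^{-10}T^{2-\gamma}$ for $s\le T$. The maximal inequality (A.3) yields
$$\mathbb E\sup_{s\le T}\Big|\int_0^sg\Big|\lesssim\varepsilon^{-5}T^{1-\gamma/3}\lesssim T^{1-\gamma/48}.$$
Together with (3.9) and $\mathbb E|\bar Z-a|\lesssim T^{-\gamma}$, this proves (3.12) in this range.

Now let $T>n^K$. Write $\mathbf Z=(Z_1,\dots,Z_n)$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. Let $\Phi:\mathbb T^n\to\mathbb R$ be bounded by $B$ and $B$-Lipschitz in each coordinate, with Haar mean $\bar\Phi$. We claim that
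$$\mathbb E\sup_{s\le T}\Big|\int_0^s(\Phi(t\mathbf Z)-\bar\Phi)\,dt\Big|\lesssim Bn^{1/3}T^{1-\alpha/15}. \tag{3.13}$$
To see this, replace the pairs $(tZ_j,t'Z_j)$ one at a time by independent uniform points of $\mathbb T^2$. At each step approximate the function of that pair by its Fejér mean of order $N$. This gives
$$\big|\mathbb E(\Phi(t\mathbf Z)-\bar\Phi)(\Phi(t'\mathbf Z)-\bar\Phi)\big|\lesssim nB^2\Big(N^{-1/2}+\sum_{0<\max(|k|,|l|)\le N}|\phi(kt+lt')|\Big).$$
Each summand has integral $O(T^{2-\alpha})$ over $[0,T]^2$. Taking $N=\lceil T^{2\alpha/5}\rceil$ and using (A.3) proves (3.13).

Put $r=T^{-\alpha/45}$, $U(x)=\sum_ke^{ix_k}$, and
$$\Phi_0=\min\{1,(3-|U|/r)_+\},\qquad \Phi_j(x)=\frac{\operatorname{Re}\big(e^{ix_j}\overline{U(x)}\big)}{\max(|U(x)|,r)^2}\quad(1\le j\le n).$$
We may take $B=C/r$ for $\Phi_0$ and $B=C/r^2$ for the others. A sum of five independent uniform points of the unit circle has a bounded density, since its characteristic function $J_0(|v|)^5$ is integrable. Hence $\bar\Phi_0\lesssim r^2$.

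Let $y_j=Z_j-\bar Z$, so that $|y_j|\le n$ on $\Omega_n$. Where $|U(t\mathbf Z)|>r$ we have
$$\hat\theta'(t)-\bar Z=\sum_jy_j\Phi_j(t\mathbf Z).$$
Elsewhere this sum is at most $n^2/r$ in modulus. By symmetry $\bar\Phi_1=\dots=\bar\Phi_n$, so $\sum_jy_j\bar\Phi_j=0$. Therefore (3.5) gives, on $\Omega_n$,
$$\sup_{s\le T}|\hat\theta(s)-\bar Zs|\lesssim n\sum_{j=1}^n\sup_{s\le T}\Big|\int_0^s(\Phi_j(t\mathbf Z)-\bar\Phi_j)\,dt\Big|+\frac{n^2}r\log\frac nr\int_0^T\Phi_0(t\mathbf Z)\,dt .$$
By (3.13), the expectation of the right side is
$$\lesssim n^3\log(n/r)\,T(r+r^{-2}T^{-\alpha/15})\lesssim T^{1-\alpha/90}\log T.$$
Also $0\le\theta_n(s)-as\lesssim n\int_0^T|\phi|^2\lesssim nT^{1-\alpha}$. This completes the proof of (3.12).

(3) Apply Lemma 5 with $T=L^2$ and $\varepsilon=L^{-6}$, so that the bound (3.9) is $O(1)$. Put $x_n=\log L$ and $J(s)=\int_{x_n}^{\max(s,x_n)}g$. The number $\omega(x_n)$ is smaller than every fixed power of $1/L$. Use (3.10) for pairs of frequencies more than $x_n$ apart, and (3.11) with the Cauchy–Schwarz inequality for the other pairs. This gives the bound on $\mathbb EJ(s)^2$. Finally, $\int_0^{x_n}|g|=O_P(\log L)$, and
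$$0\le\theta_n(s)-as\lesssim\int_0^\infty\min(1,n|\phi|^2)\lesssim\sqrt L.\qquad\square$$

### 3.2. Expansions of the error

For the low frequencies, define
$$H(z,s)=\frac{a\,(e^{isz}/\phi(s)-1)}{\Lambda(s)^2}-\frac{z-a}{\Lambda(s)},\qquad \bar H=\frac1n\sum_{j=1}^nH(Z_j,\cdot),$$
$$v_n^2=\frac1n\Big(1+\int_0^{t_n}\frac{ds}{(1+s)^4|\phi(s)|^2}\Big).$$
In Classes I and II, $v_n^2\lesssim n^{-1}+s_n^{-2}$. In Class III, $v_n^2\lesssim n^{-1/2}$ by (3.1).

**Proposition 2.** *With high probability, $|\hat\Lambda(s)|\ge as/2$ for all $s>0$, and $\hat h\in L^2$. Moreover,*
$$\|\bar H\mathbf 1_{(0,t_n]}\|_*=O_P(v_n),\qquad\|(\hat h-h-\bar H)\mathbf 1_{(0,t_n]}\|_*=o_P(v_n). \tag{3.14}$$
*In the parametric case, $\sqrt n\bar H$ converges in law, for the norm $\|\cdot\|_*$, to a centered Gaussian element $G$ with $\|G\|_+>0$ almost surely.*

**Proof.** Let $\zeta=\hat\phi/\phi-1$. By (3.1) and (3.2), $\sup_{s\le t_n}|\zeta|=o_P(1)$. The uniform law of large numbers for $\hat\phi'$ gives $\sup_{0<s\le1}|\zeta(s)|/s=o_P(1)$. Hence, uniformly on $(0,t_n]$,
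$$\hat\Lambda=\Lambda+\log(1+\zeta)=(1+o_P(1))\Lambda .$$
Beyond $t_n$, Proposition 1 and (3.3) give $\hat\theta(s)\ge as/2$ with high probability. This proves the lower bound on $|\hat\Lambda|$. Since $\hat\Lambda(s)=i\bar Zs+O(s^2)$ at zero, it follows that $\hat h\in L^2$.

The variable $H(Z,s)$ is centered, and Taylor's formula gives $|H(z,s)|\lesssim1+z^2$ for $s\le1$. Thus
$$\mathbb E|H(Z,s)|^2\lesssim(1+s)^{-2}+(1+s)^{-4}|\phi(s)|^{-2},$$
which gives the first bound in (3.14). On $(0,t_n]$,
$$\hat h-h=\frac\Lambda{\hat\Lambda}\Big(\bar H+a\,\frac{\log(1+\zeta)-\zeta}{\Lambda^2}\Big).$$
We have $\mathbb E|\zeta|^4\lesssim n^{-2}\min(1,s^4)|\phi|^{-4}$. By (3.1), the second term in the bracket has norm $O_P(v_n/L)$ on $(0,t_n]$. This proves the second bound.

In the parametric case $\mathbb E\|H(Z,\cdot)\|_*^2<\infty$, so the central limit theorem in Hilbert space applies. Since $G$ is Gaussian, it remains to show that $\mathbb E\|H(Z,\cdot)\|_+^2>0$.

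Here $\sigma=0$ and $Z\le c\Delta$. For $z\le c\Delta$, extend $H(z,\cdot)$ analytically in $p=is$ to $\operatorname{Re}p>0$. There $|\Lambda|\ge a|p|$ and
$$\log|e^{pz-\Lambda}|\le\Delta\int_0^\infty(1-\operatorname{Re}e^{-px})\,\nu(dx)\le C+\tfrac12\log|1+p|.$$
The last inequality holds because the middle expression is the Poisson integral of $-\log|\phi|$. The extension is bounded near zero, so it is $O((1+|p|)^{-1})$ and belongs to $H^2$. By the Paley–Wiener theorem, $\|H(z,\cdot)\|_+=\|H(z,\cdot)\|_*$. This is positive for $z\ne a$, because $sH(z,s)$ has a nonzero limit as $s\to\infty$. $\square$

We next treat $\sigma=0$. Put $\tau_n^2=n^{-1}+s_n^{-1}$ and
$$D_M(s)=i\Big(\frac a{\theta_n(s)}-\frac a{\theta(s)}\Big)\mathbf 1_{\{s\le M\}}+i\Big(\frac1s-\frac a{\theta(s)}\Big)\mathbf 1_{\{s>M\}}.$$
By (F1),
$$R_n(M):=\|D_M\|_+^2=\frac1{2\pi}\int_0^M\Big(\frac a{\theta_n}-\frac a\theta\Big)^2ds+\frac1{2\pi}\int_M^\infty\Big(\frac1s-\frac a\theta\Big)^2ds. \tag{3.15}$$
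Let $B_n=\bar H$ in the parametric case, and $B_n=0$ otherwise.

**Proposition 3.** *Suppose that $\sigma=0$. Then $R_n(\infty)=o(1/n)$ in Class I, and $R_n(\infty)\asymp1/s_n$ in Classes II and III. Uniformly in $1/\tau_n\le M\le\infty$,*
$$\|\hat h\mathbf 1_{(0,M]}-h-B_n-D_M\|_*\le o_P(\tau_n)+o(1)\|D_M\|_*, \tag{3.16}$$
$$\ell_n(M)=(1+o_P(1))\big(\|B_n\|_+^2+R_n(M)\big). \tag{3.17}$$

**Proof.** By (3.3),
$$|D_\infty(s)|\asymp s^{-2}\int_0^se^{-n|\phi(t)|^2}b(t)\,dt.$$
Hence $\|D_\infty\mathbf 1_{(0,t_n]}\|_*\lesssim e^{-L^2}$ by (3.1), and $|D_\infty(s)|\lesssim1/s$. This gives the upper bounds on $R_n(\infty)$ in Classes I and III. In Class II, the inequality $e^{-x}\lesssim x^{-1/(2\beta)}$ gives $e^{-n|\phi(t)|^2}\lesssim(1+t)/s_n$. So $|D_\infty(s)|\lesssim\min(1/s,1/s_n)$ for $s\geq1$, and the upper bound follows again.

For the lower bound, choose $C$ such that $n|\phi|^2\le1$ on $[Cs_n,\infty)$. Since $b\le2\Delta\mu_1$ and $s^{-1}\int_0^sb\to\Delta\mu_1>0$, we get $|D_\infty(s)|\gtrsim1/s$ for $s\ge4Cs_n$.

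We turn to (3.16). Proposition 2 and the bounds on $v_n$ give
$$\|(\hat h-h)\mathbf 1_{(0,\min(M,t_n)]}-B_n\|_*=o_P(\tau_n)$$
uniformly in $M\ge1/\tau_n$. In the parametric case this uses the tightness of $\sqrt n\bar H$. On $(0,\min(M,t_n)]$, the function $D_M$ is negligible. Beyond this interval, $|\hat h\mathbf 1_{(0,M]}-h-D_M|\le|E_1|+|E_2|$, where
$$E_1=\frac a\Lambda-\frac a{i\theta},\qquad E_2=\Big(\frac{\bar Z}{\hat\Lambda}-\frac a{i\theta_n}\Big)\mathbf 1_{(t_n,\infty)}.$$

For some $\delta_0>0$ and all $s\geq1$, $|E_1(s)|\lesssim s^{-2}|\log|\phi(s)||\lesssim s^{-1-\delta_0}$. Its contribution is therefore $O(t_n^{-1/2-\delta_0}+M^{-1/2-\delta_0})$. The first term is $o(\tau_n)$. The second is $o(1)\|D_M\|_*$, because $1-as/\theta(s)\to\mu_1/c>0$ implies $\|D_M\|_*\gtrsim M^{-1/2}$.

With high probability $|E_2(s)|\lesssim1/s$, which suffices in Class I. In the other classes we use
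$$|E_2(s)|\lesssim\frac{|\bar Z-a|}s+\frac1s\min\Big(1,\frac{|\hat\theta(s)-\theta_n(s)|+|\log|\hat\phi(s)||}s\Big).$$
By (3.7), $\mathbb P(|\log|\hat\phi(s)||>L)\lesssim1/n$. Proposition 1(2) and Fubini's theorem give
$$\|E_2\|_*^2=O_P\big(t_n^{-1}(n^{-1}+t_n^{-2\delta}+L^2t_n^{-2})\big)=o_P(1/s_n).$$
In Class III the last step uses $\beta<1$. This proves (3.16).

Outside the parametric case, $R_n(M)\ge R_n(\infty)\gtrsim\tau_n^2$ by (3.3), so (3.17) follows. In the parametric case, $\tau_n^2\asymp1/n$ and $n\|B_n\|_+^2$ has an almost surely positive limit in law. Also $D_M$ is negligible on $(0,\min(t_n,1/\tau_n)]$, an interval that grows to $(0,\infty)$. Tightness and (F3) give
$$\langle B_n,D_M\rangle_+=o_P(n^{-1}+R_n(M))$$
uniformly in $M\geq1/\tau_n$, and (3.17) follows again. $\square$

For $\sigma>0$, put
$$\lambda=\frac L{2a},\qquad k_n(s)=\lambda^{-1}\min(1,s_n^2/s^2).$$

**Proposition 4.** *If $\sigma>0$, then*
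$$\Big\|\hat h-h-\frac1{\lambda-is}+k_n\Big\|_*=O_P\Big(\frac{\log L}L\Big).$$

**Proof.** Let $\Lambda_n(s)=ias-\frac L2\min(1,s^2/s_n^2)$. With high probability,
$$\min(|\hat\Lambda(s)|,|\Lambda_n(s)|)\gtrsim L+s\qquad(s>t_n). \tag{3.18}$$
For $\hat\Lambda$ and $s\le L$, this follows from $|\phi|\le n^{-1/8}$ and (3.2). For $s>L$ it follows from Proposition 2.

Call $s$ *regular* if $L^{-1}\le|W(s)|/\max(1,|A(s)|)\le L$. Each $s$ is irregular with probability $O(1/L)$. For the lower inequality, use (3.7) if $|A|\le\sqrt L$ and Chebyshev's inequality otherwise. For the upper inequality, use Chebyshev's inequality. At a regular point,
$$\operatorname{Re}\hat\Lambda=\max(\operatorname{Re}\Lambda,-L/2)+O(\log L)=\operatorname{Re}\Lambda_n+O(\sqrt L).$$
By Proposition 1(3), $|\hat\Lambda-\Lambda_n|\le|J|+O_P(\sqrt L)$ uniformly over regular $s\le L^2$.

Split $(t_n,\infty)$ into the regular points up to $L^2$, the irregular points, and the points beyond $L^2$. By (3.18) and Fubini's theorem, the squared norm of $(\bar Z/\hat\Lambda-a/\Lambda_n)\mathbf 1_{(t_n,\infty)}$ is
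$$O_P\Big(\frac1n+\int_0^\infty\frac{L+s\log^2L}{(L+s)^4}\,ds+\frac1L\int_0^\infty\frac{ds}{(L+s)^2}+\int_{L^2}^\infty\frac{ds}{s^2}\Big)=O_P\Big(\frac{\log^2L}{L^2}\Big).$$
On $(0,t_n]$ the norm of $\hat h-h$ is $O_P(n^{-1/4})$ by Proposition 2. We may therefore replace $\hat h-h$ by $(a/\Lambda-a/\Lambda_n)\mathbf 1_{(t_n,\infty)}$.

Now use $\Lambda(s)=-\Delta\sigma^2s^2/2+O(s)$. For $s\le s_n$, both this replacement and $(\lambda-is)^{-1}-k_n$ are $O(L^{-3/2})$. For $s>s_n$,
$$-\frac a{\Lambda_n(s)}=\frac1{\lambda-is},\qquad\frac a{\Lambda(s)}=-k_n(s)+O(s^{-3}). \tag{3.19}$$
The remaining error thus has squared norm $O(L^{-5/2})$. $\square$

### 3.3. Convergence rates

**Theorem 1.** *Assume (1.1), and let $\phi$ belong to Class I, II or III. Then $\ell_n(\infty)\to0$ in probability. More precisely:*

1. *In Class I, and in Class II with $\beta<1/2$, $\sqrt n(\hat\psi_\infty-\psi)$ converges in law in $L^2(0,\infty)$ to a nonzero centered Gaussian element. In Class II with $\beta=1/2$, both $n\ell_n(\infty)$ and its reciprocal are bounded in probability.*
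2. *In Class II with $\beta>1/2$, and in Class III with $\sigma=0$,*
$$\ell_n(\infty)=(1+o_P(1))\,\frac{a^2}{2\pi}\int_0^\infty\Big(\frac1{\theta_n(s)}-\frac1{\theta(s)}\Big)^2ds.$$
*The integral has exact order $n^{-1/(2\beta)}$ and $(\log n)^{-1/\beta}$, respectively.*
3. *If $\sigma>0$, then, in probability,*
$$(\log n)^{3/2}\,\ell_n(\infty)\longrightarrow\frac{8\Delta^{3/2}(c-\mu_1)^2}{3\pi\sigma}.$$

**Proof.** Parts (1) and (2) follow from Propositions 2 and 3 with $M=\infty$. For (3), note that $(\lambda-is)^{-1}$ is the Fourier transform of $e^{\lambda u}\mathbf 1_{\{u<0\}}$. It therefore makes no contribution to $\|\cdot\|_+$. Proposition 4 gives $\ell_n(\infty)^{1/2}=\|k_n\|_++O_P(L^{-1}\log L)$, and (F1) gives
$$\|k_n\|_+^2=\frac1{2\pi}\cdot\frac{4a^2}{L^2}\cdot\frac{4s_n}3=\frac{8a^2}{3\pi\sigma\sqrt\Delta}\,L^{-3/2}.\qquad\square$$

**Remark 1.** The noise is harmless for two different reasons. When $\sigma=0$, (3.3) places $\hat h$, to first order, between zero and $h$ at high frequencies, so replacing it by zero cannot help. When $\sigma>0$, the largest error term has squared norm of order $1/\log n$, but it is supported on negative initial surpluses.

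## 4. The optimal cut-off

We now compare $\hat\psi_\infty$ with the best of the estimators $\hat\psi_M$. The minimizing cut-off may depend on both the data and the true model.

**Theorem 2.** *Assume (1.1), and let $\phi$ belong to Class I, II or III. Then*
$$\frac{\ell_n(\infty)}{\inf_{0\le M\le\infty}\ell_n(M)}\longrightarrow1\quad\text{in probability.}$$
*If $\sigma>0$, then with high probability $\ell_n(M)\gtrsim(1+M)^{-1}$ simultaneously for all $M\le(\log n)^{2/3}$. In particular, cut-offs $M=O(\sqrt{\log n})$ give an error of order at least $(\log n)^{-1/2}$.*

**Proof.** By Lemma 1, for all finite $M$,
$$\ell_n(M)^{1/2}\ge C^{-1}(1+M)^{-1/2}-\|\hat h-h\|_*. \tag{4.1}$$

Suppose first that $\sigma=0$. Propositions 2 and 3 give $\|\hat h-h\|_*=O_P(\tau_n)$. By (4.1), with high probability all $M\le1/\tau_n$ have $\ell_n(M)\gtrsim\tau_n$, whereas $\ell_n(\infty)=O_P(\tau_n^2)$. For $M\ge1/\tau_n$ we use (3.17). By (3.3), the first integrand in (3.15) never exceeds the second. Hence $R_n(M)\ge R_n(\infty)$, and the claim follows.

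Now let $\sigma>0$. Proposition 4 gives $\|\hat h-h\|_*=O_P(L^{-1/2})$, so (4.1) proves the assertion for $M\le L^{2/3}$. By Theorem 1(3), these cut-offs may be excluded from the infimum.

For $L^{2/3}<M<\infty$, put
$$p_M(s)=\Big(\frac1{is}+\frac1{\lambda-is}\Big)\mathbf 1_{\{s>M\}}=\frac\lambda{is(\lambda-is)}\mathbf 1_{\{s>M\}}.$$
By Proposition 4 and (3.19), $\|\hat h\mathbf 1_{(M,\infty)}-p_M\|_*=o_P(L^{-3/4})$ uniformly in $M$. Therefore
$$\ell_n(M)^{1/2}=\|k_n+p_M\|_++o_P(L^{-3/4}) \tag{4.2}$$
uniformly in the same range.

By scaling, the ratio $\|p_M\|_+/\|p_M\|_*$ depends only on $M/\lambda$. It is continuous, and it is positive by (F2). As $M/\lambda\to0$, $p_M$ is equivalent in norm to the imaginary function $(is)^{-1}\mathbf 1_{\{s>M\}}$. As $M/\lambda\to\infty$, it is equivalent to the real function $\lambda s^{-2}\mathbf 1_{\{s>M\}}$. By (F1), the ratio tends to $2^{-1/2}$ at both ends. Hence $\|p_M\|_*\lesssim\|p_M\|_+$.

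After the change of variable $s\mapsto s/s_n$, $k_n$ is a multiple of a fixed function, while $M/s_n\gtrsim L^{1/6}\to\infty$. So (F3) gives a deterministic sequence $\eta_n\to0$ such that
$$|\langle k_n,p_M\rangle_+|\le\eta_n\|k_n\|_+\|p_M\|_+$$
for all these $M$. It follows that $\|k_n+p_M\|_+^2\ge(1-\eta_n^2)\|k_n\|_+^2$. Combining this with (4.2) and Theorem 1(3) completes the proof. $\square$

**Remark 2.** A computation must stop at a finite frequency. By Proposition 2, $|\hat h(s)|\lesssim1/s$ with high probability, so $\int_0^\infty(\hat\psi_M-\hat\psi_\infty)^2\lesssim1/M$. Any sequence with $M_n/n\to\infty$ therefore inherits the conclusions on $\hat\psi_\infty$ in all three classes.

**Remark 3.** Our limits hold in probability for each fixed model. Theorem 2 concerns the family $\{\hat\psi_M\}$. We do not claim bounds on the expected error, or minimax optimality among all estimators.

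## Appendix A. Auxiliary inequalities

*Esseen's inequality* (Esseen, 1968). For a random vector $Y\in\mathbb R^2$ and $r>0$,
$$\mathbb P(|Y|\le r)\le Cr^2\int_{|v|\le1/r}|\mathbb Ee^{i\langle v,Y\rangle}|\,dv. \tag{A.1}$$

*Normal approximation.* Let $Y_1,\dots,Y_n\in\mathbb R^d$ be i.i.d. and centered with covariance $\Sigma$, and let $Y^*$ be centered Gaussian with covariance $\Sigma^*$. If the second and third derivatives of $f\in C^3$ are bounded by $B$, then
$$\Big|\mathbb Ef\Big(n^{-1/2}\sum_jY_j\Big)-\mathbb Ef(Y^*)\Big|\le C_dB\big(n^{-1/2}\mathbb E|Y_1|^3+\|\Sigma-\Sigma^*\|\big). \tag{A.2}$$
The first term is Lindeberg's replacement bound. The second follows by differentiating the Gaussian expectation along the segment from $\Sigma$ to $\Sigma^*$.

*A maximal inequality.* Suppose that $|g|\le B$ and $\mathbb E(\int_0^sg)^2\le B^2T^2\rho$ for all $s\le T$. Then
$$\mathbb E\sup_{0\le s\le T}\Big|\int_0^sg\Big|\le3BT\rho^{1/3}. \tag{A.3}$$
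This is trivial for $\rho>1$. Otherwise, a grid of $m=\lceil\rho^{-1/3}\rceil$ points bounds the left side by $BT/m+BT\sqrt{m\rho}$.
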